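# Limits of Groupwise Faithfulness in Random Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the variables of a Bayesian network come in groups, one would like to describe the conditional independencies between the groups by a smaller network, a group DAG. Parviainen and Kaski showed that an exact description requires an assumption called groupwise faithfulness, and estimated its prevalence by simulation. We determine the asymptotic probability of the assumption in their random model, for every fixed group size and every arc probability. It holds essentially only when the group DAG is complete or has components of at most three nodes. We then show that two natural remedies fail. First, in a sparse random network with a sufficiently large average degree, no choice of small groups that reduces the number of nodes by a constant fraction is groupwise faithful. For bounded groups we find the range of this failure up to constant factors. Second, if the groups are random, every group DAG that asserts no false independence is almost complete, even when almost all pairs of groups are conditionally independent.

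## 1. Introduction

The structure of a Bayesian network is a directed acyclic graph (DAG) from which conditional independencies can be read. Often the objects of interest are groups of variables, such as genes measured on several platforms. A DAG with one node per group is then an attractive summary.

Parviainen and Kaski [10] gave three algorithms for learning such a group DAG. Their guarantees assume *groupwise faithfulness*: some group DAG must express exactly the independencies between the groups. To assess the assumption, they drew Erdős–Rényi DAGs on 20 nodes and divided the nodes at random into groups of 2 to 5. The assumption often failed for sparse graphs and small groups. They noted that no formula for its prevalence was known, and cautioned that groupings met in practice need not be random. They also asked whether groups could be learned from data.

We study how far the scope of these guarantees can be extended. Let $n$ be the number of variables, $p$ the arc probability and $m\ge2$ the group size.

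We begin by giving an asymptotic formula for the probability of groupwise faithfulness (Section 3.2). For fixed $m$, the assumption fails with high probability exactly when
$$n^{-3/2}\ll p\ll n^{-\frac{m-1}{2m}}\sqrt{\log n}.$$
Below this range the group DAG is a union of tiny components, and above it the group DAG is complete. Thus there is no density at which the assumption typically yields an informative graph.

Next, we allow the groups to be chosen with full knowledge of the network (Section 3.3). For fixed $m$, every grouping into groups of size $m$ fails when $p$ lies between constant multiples of $1/n$ and $\sqrt{(\log n)/n}$. Both orders of magnitude are optimal. At large constant average degree the failure persists up to group size $n^{1/2-\varepsilon}$, and the exponent $1/2$ is optimal.

Finally, we give up exactness and ask only that the group DAG assert no false independence (Section 4). For random groupings, a large constant average degree already forces almost all possible arcs into the group DAG.

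### 1.1. Related Work

The closest work is the simulation in Section 3.1 of [10]. Wahl, Ninad and Runge [14] gave further examples of unfaithfulness between groups, and sufficient conditions for faithfulness when the groups are well connected internally. We know of no earlier theorem on the probability of groupwise faithfulness, on its failure for all groupings of a random network, or on the number of arcs needed when it fails in this model.

Cluster DAGs [1] and coarsenings [7] are obtained by contracting the groups, provided that this creates no cycle. Anand et al. [2] add marks to such graphs to record independencies that the arcs miss. We follow [10] in allowing arbitrary groupings and arbitrary DAGs on the groups, so our lower bounds cover contractions as a special case.

For a fixed DAG, ordinary faithfulness is generic in the parameters [3, 8], although near-violations can be common [13]. The failures studied here are structural. They occur for every distribution that is faithful to the underlying DAG.

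We borrow three ideas. Our three-group obstruction is a violation of weak transitivity [11, 12], and it produces the independence pattern of Figure 1(a) in [10]. Viewing a moral graph through intersecting sets of children is in the spirit of random intersection graphs [5]. The proof for arbitrary groupings is an encoding argument; see [9] for the method.

## 2. Preliminaries

### 2.1. Group DAGs

Let $G$ be a DAG on $N=\{1,\dots,n\}$. A path is *d-connecting* given $Z\subseteq N$ if each head-to-head node on it is in $Z$ or has a descendant in $Z$, and no other node on it is in $Z$. Two sets are *d-separated* by $Z$ if no such path joins them.

A *grouping* $W$ is a partition of $N$ into $k$ groups, and a *group DAG* is a DAG on $W$. For distinct $A,B\in W$ and $S\subseteq W\setminus\{A,B\}$, write $A\perp_G B\mid S$ if the union of $S$ d-separates $A$ and $B$ in $G$. The groups are *inseparable* if no such $S$ exists.

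**Definition 1.** A group DAG $H$ is an *independence map* of $(G,W)$ if $A\perp_G B\mid S$ whenever $S$ d-separates $A$ and $B$ in $H$. It is a *perfect map* if the converse also holds. The pair $(G,W)$ is *groupwise faithful* if it has a perfect map.

A distribution faithful to $G$ is groupwise faithful to $H$ in the sense of [10] exactly when $H$ is a perfect map of $(G,W)$.

The *moral graph* of a DAG joins two nodes if they are adjacent or have a common child. We use two standard facts [6, 11].

* A set $Z$ d-separates $X$ and $Y$ if and only if it separates them in the moral graph of the subgraph induced by $X\cup Y\cup Z$ and its ancestors.
* If $u$ precedes $v$ in a topological order and they are nonadjacent, the other predecessors of $v$ d-separate them.

Let $\Gamma(X)$ consist of $X$ and all children of its members. We call $X$ and $Y$ *linked* if $\Gamma(X)\cap\Gamma(Y)\neq\emptyset$. Disjoint sets are linked exactly when an arc joins them or they have a common child outside $X\cup Y$. By the first fact, two groups are d-separated by all the remaining groups if and only if they are not linked.

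### 2.2. Random Networks and Groupings

In $G(n,p)$, each arc $u\to v$ with $u<v$ is present independently with probability $p$. We identify an arc with its pair of endpoints and write $d=np$. A *random grouping of size $m$* is a uniformly random partition into $k=n/m$ groups of size $m$, independent of $G$.

Logarithms are natural, and "whp" means with probability tending to 1 as $n\to\infty$. We often use the Chernoff bounds [4]: a binomial variable $Z$ with mean $\nu$ satisfies $P(Z\le\nu/2)\le e^{-\nu/8}$ and $P(Z\ge\nu+x)\le e^{-x^2/(2\nu+2x/3)}$.

**Lemma 2.** *Let $W$ be a random grouping of size $m=m(n)\ge2$. Let $X,Y$ be fixed disjoint node sets with $|X|\to\infty$ and $|Y|=\Omega(n)$. Whp there are at least $(1-o(1))|X||Y|/n$ disjoint pairs $(x,y)\in X\times Y$ whose two nodes share a group. In particular, for constant $m$, whp $\Omega(|X|)$ groups meet both $X$ and $Y$.*

*Proof.* Order each group cyclically at random, and count the nodes of $X$ whose successor is in $Y$. The resulting pairs are disjoint. By symmetry, one node is counted with probability $|Y|/(n-1)$, and two given nodes with probability at most $|Y|^2/((n-2)(n-3))$. The claim follows from Chebyshev's inequality. ∎

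## 3. Prevalence of Groupwise Faithfulness

### 3.1. Necessary Conditions

We first record what a perfect map requires of the variable DAG.

**Definition 3 (Broken triple).** Distinct groups $A,B,C$ form a *broken triple* if there is $c\in C$ such that $\{c\}$ is linked to $A$, the set $C\setminus\{c\}$ is linked to $B$, and $A\cup\{c\}$ is not linked to $B\cup(C\setminus\{c\})$.

**Lemma 4.** *Let $H$ be a perfect map of $(G,W)$.*

1. *Two groups joined by an arc of $G$ are adjacent in $H$.*
2. *Two groups are linked in $G$ if and only if they are adjacent in the moral graph of $H$.*
3. *There is no broken triple.*

*Proof.* Groups joined by an arc are inseparable, which gives (1). Conditioning on all remaining groups gives (2).

Suppose that $A,B,C$ is a broken triple, and let $S=W\setminus\{A,B,C\}$. The union of $S$ separates $A$ from $B$ in the moral graph of $G$. Hence $S$ d-separates them in $G$, and so in $H$. By (2), the moral graph of $H$ contains the path $A-C-B$ but not the edge $A-B$.

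If $C$ has a child in $H$, it is an ancestor of $\{A,B\}\cup S$, and this path contradicts the d-separation. If $C$ has no child, its moral neighbors are its parents. Then $A$ and $B$ have the common child $C$, which is also a contradiction. ∎

### 3.2. Random Groupings

The following theorem determines the asymptotic behavior of the quantity simulated in [10]. Its proof is in Appendix A.

**Theorem 5.** *Fix $m\ge2$. Let $G=G(n,p)$, let $W$ be a random grouping of size $m$, and put*
$$\lambda=\frac{(m-1)\,n^3p^2}{2},\qquad \mu=\frac{(\log n)^m}{m^{m+1}\,m!\;n^{m-1}p^{2m}}.$$
*Then, uniformly in $p\in(0,1]$,*
$$P\big((G,W)\text{ is groupwise faithful}\big)=e^{-\lambda}+e^{-\mu}+o(1).$$
*Moreover, whp every perfect map of $(G,W)$ is complete or has no connected component with more than three nodes.*

The two terms describe separate regimes. The first matters only when $G$ has $O(\sqrt n)$ arcs. The second matters only when $p$ is at least of order $n^{-(m-1)/(2m)}\sqrt{\log n}$. For groups of two this means average degree of order $n^{3/4}\sqrt{\log n}$.

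The exponent of the upper threshold decreases with $m$, in line with the trend reported in [10]. However, the faithful instances gained by increasing the density or the group size whp have no groupwise independencies at all.

### 3.3. Arbitrary Groupings

One may hope that the failure is caused by a careless choice of groups. Next, we show that in sparse networks no choice of small groups helps.

**Theorem 6.** *For every $\varepsilon\in(0,1/2)$ there is $d_0$ with the following property. Suppose that $d=np\ge d_0$, that $m=m(n)\ge2$, and that either*

* *(a) $md\le n^{1/2-\varepsilon}$, or*
* *(b) $m$ is constant and $p\le\frac1{10m}\sqrt{(\log n)/n}$.*

*Then whp $G=G(n,p)$ has no grouping $W$ into at most $(1-\varepsilon)n$ groups, each of size at most $m$, such that $(G,W)$ is groupwise faithful.*

The groups may depend on $G$ and may have different sizes. The next theorem, proved in Appendix A, shows that for constant $m$ both ends of the range are optimal up to constant factors. Its third case, with $d$ constant, shows that the exponent $1/2$ in (a) cannot be raised.

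**Theorem 7.** *Let $m\ge2$ divide $n$. Whp $G(n,p)$ has a groupwise faithful grouping into groups of size $m$ in each of the following cases:*

1. *$m$ is constant and $p\le1/(2mn)$;*
2. *$m$ is constant and $p\ge5\sqrt{(\log n)/n}$;*
3. *$pm^2\ge3\log n$.*

The idea behind Theorem 6 is that a faithful grouping lets us predict many arcs of $G$ from the other arcs. This is so unlikely in a random graph that we can take a union bound over all groupings.

Decreasing $\varepsilon$ strengthens the theorem, so assume $\varepsilon\le0.01$ and set $d_0=240/\varepsilon^3$. If (a) holds, let $L=1$. Otherwise (b) holds and $d\ge n^{0.48}$ for large $n$, and we let $L=\lceil n^{0.1}\rceil$. Put
$$\Delta=2d+\log^2n,\qquad \rho=n^{1-\varepsilon}/L.$$

**Lemma 8.** *Under the assumptions of Theorem 6, whp the following hold.*

1. *Every node has at most $\Delta$ neighbors.*
2. *Every set of at least $\varepsilon n$ nodes spans at least $\varepsilon^2dn/5$ arcs.*
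3. *In every grouping with groups of size at most $m$, and for any $L$ distinct groups, the groups linked to all of them contain at most $\rho$ nodes in total.*

*Proof.* Claim (1) follows from the Chernoff bound. A set of $\lceil\varepsilon n\rceil$ nodes spans at least $2\varepsilon^2dn/5$ arcs in expectation, so (2) fails with probability at most $2^ne^{-\varepsilon^2dn/20}=o(1)$.

Suppose that $L=1$. By (1), a group is linked to at most $m(\Delta+1)^2$ nodes. Their groups contain at most $m^2(\Delta+1)^2\le n^{1-2\varepsilon+o(1)}$ nodes, which proves (3).

Suppose now that $L=\lceil n^{0.1}\rceil$. Since $np^2\le\log n$, whp any two nodes have at most $\log^2n$ common children. Given disjoint sets $A_1,\dots,A_L$ of size at most $m$, let $R$ consist of their members and of the nodes lying in at least two sets $\Gamma(A_i)$. Then $|R|\le mL+(mL)^2\log^2n$, and the sets $D_i=\Gamma(A_i)\setminus R$ are disjoint.

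At most $mL(\Delta+1)+|R|\Delta\le n^{0.7+o(1)}$ groups meet some $\Gamma(A_i)$ or have a child in $R$. Any other group linked to every $A_i$ has a child in every $D_i$. It suffices to show that whp there are always fewer than $L$ such groups.

Fix disjoint sets $A_1,\dots,A_L,B_1,\dots,B_L$ of size at most $m$, and reveal the arcs leaving the $A_i$. By (1), we need only consider outcomes with $|D_i|\le3md$ for all $i$. The $L^2$ events "$B_j$ has a child in $D_i$" are independent. Each has probability at most
$$1-(1-p)^{3m^2d}\le1-e^{-4m^2np^2}\le1-n^{-0.04}.$$
The union bound over all choices of the sets is $(n+1)^{2mL}\exp(-L^2n^{-0.04})=o(1)$. ∎

*Proof of Theorem 6.* A *predictor* $F$ consists of a grouping with groups of size at most $m$, together with an assignment of $L$ distinct groups, called *anchors*, to each node in some subset of $N$. There are at most $n^n(n^L+1)^n\le n^{3Ln}$ predictors.

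For an arc set $G'$, let $F(G')$ be the set of pairs $\{a,b\}$ such that

* $a$ and $b$ share a group, or
* their groups are joined by an arc of $G'$, or
* $b$ has anchors, and the group of $a$ is linked in $G'$ to all of them.

The set $F(G')$ grows with $G'$. Assume that $G$ satisfies Lemma 8. Since $m+m^2\Delta\le\rho$, every predictor has $|F(G)|\le2n\rho$. Call an arc $e$ of $G$ *predicted* if $e\in F(G_e)$ for some set $G_e$ of at most $2L$ arcs of $G$ other than $e$.

*Step 1: a faithful grouping predicts many arcs.* Let $W$ be a grouping as in the theorem with a perfect map $H$. For a node $b$ in group $B$, let $\Pi(b)$ be the set of parents of $B$ in $H$ that contain a neighbor of $b$ in $G$. Let $\Pi(B)=\bigcup_{b\in B}\Pi(b)$. Call $b$ *full* if $|\Pi(B)\setminus\Pi(b)|<L$. Give each node $b$ that is not full $L$ anchors from $\Pi(B)\setminus\Pi(b)$. This defines $F$.

Let $X$ contain all nodes except those that are the only full node of their group. Then $|X|\ge n-k\ge\varepsilon n$. Consider an arc $e=\{a,b\}$ within $X$. If its endpoints share a group, it is predicted. Otherwise, by Lemma 4(1), we can name the endpoints so that the group $A$ of $a$ is a parent in $H$ of the group $B$ of $b$. Thus $A\in\Pi(b)$.

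Suppose that $b$ is not full, and let $A'$ be one of its anchors. The groups $A$ and $A'$ are distinct parents of $B$, so they are linked by Lemma 4(2). The link is witnessed by an arc between them, or by two arcs into a common child outside both. The witness could contain $e$ only if that child were $b$, which is excluded by $A'\notin\Pi(b)$. Taking one witness per anchor shows that $e$ is predicted.

Suppose that $b$ is full. Then $B$ has another full node $b'$. If $A\in\Pi(b')$, a second arc joins $A$ and $B$, and $e$ is predicted. At most $L-1$ groups of $\Pi(b)$ lie outside $\Pi(b')$, so there are at most $m(L-1)$ exceptional arcs for each $b$.

The number of predicted arcs is therefore at least
$$\varepsilon^2dn/5-nm(L-1)\ge\varepsilon^2dn/6.$$

*Step 2: many arcs are predicted simultaneously.* Form a graph on the predicted arcs by joining each $e$ to the predicted arcs in $G_e$. Its average degree is at most $4L$. By Turán's bound, it has an independent set containing at least a fraction $1/(4L+1)$ of its vertices. Hence it has an independent set $T$ of size
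$$r=\lceil\varepsilon^2dn/(30L)\rceil.$$
The arc set $G'=G\setminus T$ contains $G_e$ for every $e\in T$. So $T\subseteq F(G')$ and $|F(G')|\le2n\rho$.

*Step 3: this is unlikely.* Fix any predictor $F$. Adding $r$ arcs to $G'$ multiplies its probability by $(p/(1-p))^r\le(2p)^r$. Summing over $G'$ and $T$, the probability that $G$ has a decomposition as in Step 2 is at most
$$\binom{\lfloor 2n\rho\rfloor}{r}(2p)^r\le\Big(\frac{4\mathrm{e}\,n\rho p}{r}\Big)^r\le\Big(\frac{120\,\mathrm{e}}{\varepsilon^2n^{\varepsilon}}\Big)^r\le n^{-\varepsilon r/2}\le n^{-4Ln}.$$
The last step uses $d\ge240L^2/\varepsilon^3$, which holds for both choices of $L$. A union bound over the at most $n^{3Ln}$ predictors completes the proof. ∎

## 4. Group DAGs without Groupwise Faithfulness

When there is no perfect map, one can still look for a sparse independence map. If the groups are intervals of a topological order, contracting them gives one [1]. We show that for random groupings there is essentially nothing better than the complete graph.

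**Theorem 9.** *For every $\varepsilon\in(0,1)$ there is $d_0$ with the following property. Let $G=G(n,p)$ with $np\ge d_0$, and let $W$ be a random grouping of size $m$, where $2\le m=o(n)$. Then whp every independence map of $(G,W)$ has at least $(1-\varepsilon)\binom k2$ arcs.*

*Proof.* Let $\delta=\varepsilon/10$, $\alpha=\delta^2/40$ and $d_0=2/\alpha^2$. With probability at least $1-4^ne^{-p\alpha^2n^2}=1-o(1)$,
$$\text{any two disjoint sets of at least }\alpha n\text{ nodes are joined by an arc.}\tag{1}$$

Split the positions $\lceil\delta k\rceil+1,\dots,\lfloor(1-\delta)k\rfloor$ into at most $9/\delta$ consecutive *blocks* of length at most $\delta k/8$. For a block starting at position $j+1$, put $I=\{1,\dots,jm\}$. By Lemma 2, whp for every block there are at least $\delta n/2$ disjoint pairs that lie within a group and have exactly one node in $I$. The rest of the proof is deterministic.

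Let $H$ be an independence map, and list the groups in a topological order of $H$. Fix a block, and let $Q$ be the union of the $j$ groups before it. Each of the pairs above contains a node of the symmetric difference of $Q$ and $I$. As $|Q|=|I|$, we get
$$|Q\setminus I|=|I\setminus Q|\ge\delta n/4.$$
Let $Y=Q\setminus I$, and let $U$ consist of the nodes of $I$ whose groups come after the block. Both sets have at least $\delta n/8\ge4\alpha n$ nodes.

We claim that the bipartite graph of arcs between $U$ and $Y$ has a component $K$ with at least $\alpha n$ nodes on each side. Suppose not. Say that a component has type 1 if it has fewer than $\alpha n$ nodes in $U$, and type 2 otherwise. Components of type 2 then have fewer than $\alpha n$ nodes in $Y$.

If the components of type 1 covered $3\alpha n$ nodes of $U$, we could split them into two collections, each covering at least $\alpha n$ nodes of $U$. One collection would miss at least half of $Y$, contrary to (1). Symmetrically, the components of type 2 cover fewer than $3\alpha n$ nodes of $Y$. So at least $\alpha n$ nodes of $U$ lie in components of type 2, and at least $\alpha n$ nodes of $Y$ lie in components of type 1. This contradicts (1) and proves the claim.

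Call a node *attached* if it is in $I$ and has a child in $K\cap Y$, or is outside $I$ and has a parent in $K\cap U$. By (1), fewer than $2\alpha n$ nodes are unattached. So fewer than $2\alpha k$ groups have no attached node.

Let $B$ be a group in the block and $A$ an earlier group, each with an attached node. Add the two attaching arcs to $K$, and take a shortest path from $A$ to $B$ in the resulting graph. Its inner nodes lie in $K\setminus(A\cup B)$, and all its arcs point from $I$ to $N\setminus I$. Thus its inner nodes in $Y$ are head-to-head, and those in $U$ are not.

Let $S$ consist of the groups preceding $B$, except $A$. Its union contains $Y\setminus A$ and misses $U$, so the path is d-connecting. If $A$ and $B$ were nonadjacent in $H$, then $S$ would d-separate them in $H$. Hence they are adjacent.

At most $(2\delta k+2)k$ pairs have their later group outside all blocks. For large $k$, the number of nonadjacent pairs is therefore at most
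$$(2\delta k+2)k+\frac9\delta\cdot2\alpha k^2\le3\delta k^2\le\varepsilon\binom k2.\qquad∎$$

For constant $m$ and $d$, the expected number of linked pairs of groups is $O(n^2p+n^3p^2)=O(k)$. Almost every pair is thus independent given the remaining groups, yet almost every pair must be adjacent in an independence map.

This has a consequence for score-based direct learning [10, Algorithm 1]. With exact search and a consistent score, its output in the large-sample limit is an independence map, provided that the distribution is faithful to $G$. In the setting of Theorem 9 it therefore returns an almost complete graph.

## 5. Discussion

We have shown that in the random model of [10], groupwise faithfulness is asymptotically either false or uninformative. In sparse networks it cannot be restored by choosing small groups well. For random groups, settling for an independence map leaves almost no sparsity. Useful guarantees for group DAGs must therefore rely on structure that these random networks lack, such as the internal connectivity assumed in [14], or on a richer representation, such as that of [2].

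Our results concern the Erdős–Rényi model, and real networks may have such structure. We have not estimated the rate of convergence in Theorem 5, so it should not be read as a numerical prediction for 20 nodes. Its analogue for growing $m$ and the best constants in Theorems 6 and 9 remain open.

## Appendix A. Proofs of Theorems 5 and 7

We first prove five lemmas. In all of them $m\ge2$ is constant, and $W$ is a random grouping of size $m$ unless stated otherwise. We start with sparse networks.

**Lemma 10.** *Let $p\le n^{-1/2}/\log n$ and $\lambda\to\lambda_0\in[0,\infty]$. Then the probability of groupwise faithfulness tends to $e^{-\lambda_0}$, and whp no perfect map has a component with more than three nodes.*

*Proof.* Fix $W$. A *wedge* is a set of two node pairs $\{a,c\},\{c',b\}$, where $a\in A$, $b\in B$, $c,c'\in C$, $c\neq c'$, and the groups $A,B,C$ are distinct. There are $k\binom m2(n-m)(n-2m)$ wedges. So the number $Z$ of wedges present in $G$ has mean $(1+o(1))\lambda$.

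Each node pair belongs to $O(n)$ wedges. The joint probabilities of distinct overlapping wedges therefore sum to $O(n^4p^3)$. If $\lambda_0<\infty$, this sum is $o(1)$, and the Harris and Janson inequalities [4] give
$$e^{-(1+o(1))EZ}\le P(Z=0)\le e^{-EZ+O(n^4p^3)}.$$
Hence $P(Z=0)\to e^{-\lambda_0}$. If $\lambda_0=\infty$, then $\operatorname{Var}Z=O(\lambda+n^4p^3)=o(\lambda^2)$, so whp $Z\ge\lambda/2$.

A present wedge gives a broken triple unless $A\cup\{c\}$ is linked to $B\cup(C\setminus\{c\})$. That event is independent of the two arcs of the wedge and has probability $O(p+np^2)=o(1)$. The expected number of such exceptional wedges is $o(\lambda)$. By Markov's inequality and Lemma 4, the probability that $Z>0$ and $(G,W)$ is groupwise faithful is $o(1)$. This settles the case $\lambda_0=\infty$.

Let $\lambda_0<\infty$, and contract the groups to obtain an undirected multigraph. The expected numbers of loops, double edges, triangles and four-node trees are $O(np)$, $O(n^2p^2)$, $O(n^3p^3)$ and $O(n^4p^3)$. All are $o(1)$, so whp every component is a path on at most three groups. Groups in different components are d-separated by the empty set, and hence nonadjacent in any perfect map.

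If also $Z=0$, each group has at most one non-isolated node. Isolated nodes do not affect d-separation, so contracting the groups gives a perfect map. ∎

The upper threshold is governed by the groups that lie latest in the node order. Define the *height* of a node by $\ell(v)=n-v$, and let $\ell(A)=\sum_{v\in A}\ell(v)$. Put
$$t=n^{1-1/m},\qquad s=\frac{\log n}{mp^2},\qquad\text{so that}\qquad\mu=\frac{(s/t)^m}{m\cdot m!}.$$
Roughly, groupwise faithfulness holds when every group has height above $s$.

**Lemma 11.** *For fixed $x>0$, we have $P(\min_{A\in W}\ell(A)>xt)\to\exp(-x^m/(m\cdot m!))$.*

*Proof.* The number of $m$-sets of height at most $xt$ is asymptotic to $(xt)^m/(m!)^2$. For fixed $j$, almost all $j$-tuples of these sets are pairwise disjoint. Any $j$ disjoint $m$-sets are all groups with probability asymptotic to $((m-1)!/n^{m-1})^j$. The $j$th factorial moment of the number of groups of height at most $xt$ thus tends to $(x^m/(m\cdot m!))^j$. So this number is asymptotically Poisson. ∎

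**Lemma 12.** *Let $p\ge n^{-1/2}/\log n$ and $\mu\to\mu_0\in(0,\infty]$. Then there is a broken triple with probability at least $1-e^{-\mu_0}-o(1)$.*

*Proof.* Fix $\eta\in(0,1)$ and let $h=\lfloor p^{-2}\log^{-3}n\rfloor$. As $s=\Omega(t)$, we have $p\le n^{-1/4+o(1)}$ and
$$tn^{-o(1)}\le h\le n/\log n,\qquad ph\ge n^{1/4-o(1)},\qquad ps=o(h),\qquad h=o(s).$$

With probability at least $1-e^{-(1-\eta)^m\mu_0}-o(1)$, some group $A$ satisfies
$$mh\le\ell(A)\le(1-\eta)s.$$
For $\mu_0<\infty$ this follows from Lemma 11, since $h=o(t)$. For $\mu_0=\infty$, let $r=\min\{(1-\eta)s/m,\,n/2\}$. By Lemma 11 and symmetry, any fixed set of $\omega(t)$ nodes whp contains a group. Apply this to the nodes with heights in $[r/2,r]$, noting that $h=o(r)$.

By Lemma 2, whp $\Omega(h)$ groups contain both a node of height in $[h/2,h)$ and a node that is at most $n/2$. Fix a grouping with both properties. We reveal arcs in three rounds.

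*Round 1.* Reveal the arcs leaving $A$. Their number is binomial with mean $p\ell(A)$, so whp $|\Gamma(A)|\le(1-\eta/2)ps$. The first node of $A$ has height at least $h$, so whp it has at least $ph/4$ children of height below $h/2$. Assume both events. For large $n$,
$$q:=(1-p)^{(1-\eta/2)ps+2ph}\ge n^{-(1-\eta/3)/m}.$$

*Round 2.* There are $\Omega(h)$ groups $C$ that miss $\Gamma(A)$ and contain a node $c$ of height in $[h/2,h)$ and a node $c'\le n/2$. Fix $c$ and $c'$ in each, and reveal the arcs leaving these groups. Call $C$ successful if

* (i) $c$ has a child in $\Gamma(A)$, has no child in $C$, and satisfies $|\Gamma(\{c\})|\le2ph$;
* (ii) no node of $C\setminus\{c\}$ has a child in $D=\Gamma(A\cup\{c\})$;
* (iii) $c'$ has at least $pn/4$ children larger than $n/2$.

Condition (i) has probability at least
$$1-(1-p)^{ph/4}-mp-e^{-\Omega(ph)}=\Omega(\log^{-3}n).$$
Given arcs leaving $c$ that satisfy (i), condition (ii) has probability at least $q^{m-1}$. Given also (ii), condition (iii) has probability $1-o(1)$, because $|D|=o(n)$.

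Different groups succeed independently, and the expected number of successes is
$$\Omega(hq^{m-1}\log^{-3}n)\ge n^{(1-1/m)\eta/3-o(1)}\to\infty.$$
So whp some $C$ succeeds. Fix it, along with $c$, $c'$ and $D$.

*Round 3.* There are $\Omega(n)$ groups $B$ that miss $D$, have no node of height below $h$, and contain a node $b\le n/2$. No arc leaving these groups has been revealed.

Such a group has no child in $D$ with probability at least $q^m$. The children of $c'$ lie outside $D$. So, independently of that event, $b$ shares a child with $c'$ with probability at least $1-(1-p)^{pn/4}=\Omega(\log^{-2}n)$. The groups are again independent, and at least $n^{\eta/3-o(1)}$ of them have both properties in expectation. Whp one does.

Now $\{c\}$ is linked to $A$, and $C\setminus\{c\}$ is linked to $B$. The set $D$ contains neither a member nor a child of $B\cup(C\setminus\{c\})$. Thus $A,B,C$ is a broken triple. Letting $\eta\to0$ completes the proof. ∎

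For the opposite direction we must rule out every separating set. Leaving a common child blocked requires omitting all groups that contain its descendants. The next lemma shows that the omitted groups then carry another d-connecting path.

**Lemma 13.** *Let $\tau\le n/8$ be an integer with $p\tau\ge n^{1/5}$ and $p^2\tau\ge\log^{-2}n$, and let $np^2\ge25\log n$. Let $W$ be a fixed grouping into groups of size $m$ such that*

1. *$\Omega(\tau)$ groups meet both the last $\tau$ nodes and $[1,n/2]$;*
2. *$\Omega(\tau)$ groups meet both the first $\tau$ nodes and $(3n/4,n]$;*
3. *no group lies within the first $\tau$ nodes.*

*Then whp any two groups with a common child of height at least $2\tau$ are inseparable. Whp this includes any two groups that both meet $[1,n/2]$.*

*Proof.* With probability at least $1-n^2e^{-p^2(n/6-1)}=1-o(1)$, any two nodes in $[1,n/2]$ have a common child in $(n/2,2n/3]$. Such a child has height at least $2\tau$, which gives the last claim.

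Let $X,Y$ be fixed sets of $\Omega(\tau)$ nodes, with all of $X$ preceding all of $Y$. Let $u,v$ be distinct nodes outside them. Except with probability $e^{-\Omega(p\tau)}$, node $u$ has $\Omega(p\tau)$ neighbors in $X$ and node $v$ has $\Omega(p\tau)$ neighbors in $Y$. These two neighborhoods are joined by an arc except with probability $e^{-\Omega(p^3\tau^2)}$. So with probability $1-\exp(-n^{\Omega(1)})$ there is a path
$$u-x\to y-v,\qquad x\in X,\ y\in Y.\tag{2}$$
Whp this holds simultaneously for polynomially many prescribed choices of $(u,v,X,Y)$.

Take $X,Y$ to be the two halves of the nodes with heights in $[\tau,2\tau)$. Then whp every node of height at least $2\tau$ is an ancestor of each of the last $\tau$ nodes. Taking the halves of $(2n/3,3n/4]$ shows likewise that every node in $[1,2n/3]$ is an ancestor of every node in $(3n/4,n]$.

Let $A,B$ have a common child $w$ of height at least $2\tau$. We choose a set $R$ and a node $v\in A\cup B$ as follows.

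* If $A\cup B$ has a node larger than $n/2$, let $v$ be such a node, and let $R$ be the last $\tau$ nodes.
* Otherwise, choose $v>\tau$ by condition 3, let $R=(3n/4,n]$, and replace $w$ by a common child in $(n/2,2n/3]$.

In both cases $w$ is an ancestor of every node in $R$. By condition 1 or 2, there are $\Omega(\tau)$ nodes outside $A\cup B$ that precede $v$ and belong to groups meeting $R$. Split them into an earlier half $X$ and a later half $Y$. Choose $u$ in whichever of $A,B$ does not contain $v$.

The choice of $(u,v,X,Y)$ depends only on $W$, $A$ and $B$. So whp a path (2) exists for all pairs $A,B$. It has no head-to-head node, since $y$ precedes $v$.

Let $S\subseteq W\setminus\{A,B\}$. If a group in $S$ meets $R$, the two-arc path through $w$ is d-connecting. Otherwise the path (2) is d-connecting. ∎

**Lemma 14.** *Let $\mu\to\mu_0\in[0,\infty)$. Then all pairs of groups are inseparable with probability at least $e^{-\mu_0}-o(1)$.*

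*Proof.* Adding arcs preserves d-connection, so the probability is nondecreasing in $p$. It therefore suffices to treat $\mu_0>0$, in which case $s=\Theta(t)$.

Let $\tau=\lfloor t/\log^2n\rfloor$. Then $p^2\tau=\Theta(1/\log n)$, and the numerical assumptions of Lemma 13 hold. Its conditions 1 and 2 hold whp by Lemma 2. Condition 3 holds whp because $k(\tau/n)^m=o(1)$.

Fix $\eta>0$. By Lemma 11, all groups have height at least $(1+\eta)s$ with probability $e^{-(1+\eta)^m\mu_0}+o(1)$.

Call a node *early* if its height is at least $3ms$. The expected number of groups with exactly $j$ early nodes is $O(n(t/n)^{m-j})=O(n^{j/m})$. So whp there are at most $n^{j/m}\log n$ of them, for each $j=0,\dots,m$. Fix a grouping with all these properties. By Lemma 13, it remains to show that whp any two groups $A,B$ have a common child of height at least $2\tau$.

Consider a node outside $A\cup B$ that follows $i$ members of $A$ and $i'$ members of $B$. It is a common child with probability $(1-o(1))p^2ii'$, independently of the other nodes. Summed over such nodes of height at least $2\tau$, the products $ii'$ total at least $M-m^2(2\tau+2m)$, where
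$$M=\sum_{a\in A,\ b\in B}\min\{\ell(a),\ell(b)\}.$$
Thus the pair lacks the required child with probability at most $\exp(-(1-o(1))p^2M+o(1))$. Recall that $p^2s=(\log n)/m$. There are three cases.

* Both groups have an early node. Then $M\ge3ms$. There are at most $n^2$ such pairs, and each fails with probability at most $n^{-3+o(1)}$.
* The group $A$ has no early node and $B$ has $j\ge1$. Then $M\ge j\ell(A)\ge j(1+\eta)s$. There are at most $n^{j/m}\log^2n$ such pairs, and each fails with probability at most $n^{-(1+\eta)j/m+o(1)}$.
* Neither group has an early node. Their first nodes give $M\ge s/m$. There are at most $\log^2n$ such pairs, and each fails with probability at most $n^{-1/m^2+o(1)}$.

The total failure probability is $o(1)$. Letting $\eta\to0$ completes the proof. ∎

We can now prove the two theorems.

*Proof of Theorem 5.* It suffices to consider an arbitrary sequence $p=p(n)$. Passing to subsequences, we may assume that $\lambda\to\lambda_0$ and $\mu\to\mu_0$ in $[0,\infty]$, and that $p$ stays on one side of $n^{-1/2}/\log n$.

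If $p\le n^{-1/2}/\log n$, then $\mu_0=\infty$, and Lemma 10 gives both claims.

Otherwise $\lambda_0=\infty$. By Lemmas 4 and 12, the probability of groupwise faithfulness is at most $e^{-\mu_0}+o(1)$; for $\mu_0=0$ this is trivial. By Lemma 14, all pairs are inseparable with probability at least $e^{-\mu_0}-o(1)$; for $\mu_0=\infty$ this is trivial. When all pairs are inseparable, the perfect maps are exactly the complete DAGs. The two bounds match, which proves both claims. ∎

*Proof of Theorem 7.* In case 1, whp $G$ has at most $n/(2m)$ arcs, and hence at most $k=n/m$ non-isolated nodes. Place these in different groups, and fill the groups with isolated nodes. Contracting the groups gives a perfect map.

In case 2, place nodes $i$ and $n+1-i$ in group $i$ for $i=1,\dots,k$, and distribute the other nodes in any fixed way. Lemma 13 applies with $\tau=\lfloor k/4\rfloor$, and every group meets $[1,n/2]$. So whp all pairs are inseparable, and a complete DAG is a perfect map.

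In case 3, fix any grouping into groups of size $m$. With probability at least $1-n^2e^{-pm^2}=1-o(1)$, every two groups are joined by an arc. Again a complete DAG is a perfect map. ∎
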